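# ERROR BOUNDS AND THE MERE EXISTENCE OF MULTIPLIERS UNDER TOLERANCE IN SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a constraint $g(x)\in C$ and its relaxations $d(g(x),C)\le r(x)$, where $g$ is a $C^1$ map between Banach spaces with suitably smooth norms and $C$ is an arbitrary closed set. We prove that the local error bound holds if and only if Lagrange multipliers exist near the reference point for every $C^1$ tolerance $r\ge0$ vanishing on the feasible set. No bound on the multipliers and no regularity of $C$ are assumed. When the error bound fails, the multiplier rule breaks down for a dense set of multiples of a generic tolerance. The error bound rate is the reciprocal of the infimum of the Lipschitz rates of tolerances that vanish on the feasible set and destroy the multiplier rule. For convex $C$ the tolerances need only vanish at the reference point, and for definable data in Euclidean spaces with $C$ convex, affine tolerances suffice. For finitely many inequalities, one explicit tolerance leads to a criterion involving only signs and abnormal multipliers.

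**Key words.** error bounds, metric subregularity, multiplier, qualification conditions, radius theorem, tolerance

**AMS subject classifications.** 49J52, 49K27, 90C30, 90C31, 90C46

## 1. Introduction.

Let $g:X\to Y$ be a map of class $C^1$ between Banach spaces, let $C$ be a closed subset of $Y$, and let $\overline x$ be a point of the feasible set $F:=g^{-1}(C)$ of the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C.$$

Set $\varphi:=d_C\circ g$. We compare the following two properties of the constraint.

(L) *The multiplier property:* every locally Lipschitzian objective has a Lagrange multiplier at each of its local minimizers on $F$ near $\overline x$.

(EB) *The error bound property:* for some $\beta>0$ one has $d_F\le\beta\varphi$ near $\overline x$.

Exact penalization shows that (EB) implies (L). The converse is the subject of papers by Azé [3], for convex $C$, and by Penot [22], whose aim is an equivalence for general closed sets and set-valued constraints. Two obstacles stand in the way of such an equivalence.

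*Example* 1. Let $g(x_1,x_2):=x_1^3-x_2^2$, $C:=\mathbb R_-$, and $\overline x:=0$. Then (L) holds and (EB) fails. Thus the equivalence recalled in [22, sect. 1] must be read with a bound on the multipliers.

*Example* 2. Let $g(x_1,x_2):=(x_2,\ x_1^2-x_2,\ x_2^2)$, $\overline x:=0$, and
$$C:=\{y\in\mathbb R^3: y_1\ge0,\ y_2\ge0,\ y_1y_2=0,\ y_3\le0\}.$$
Here multipliers exist with a uniform bound, and (EB) still fails. Thus the convexity of $d_C$, which is used in the proof of [22, Thm. 15], cannot be omitted.

Accordingly, the converses in [22] and [23] assume both a bound on the multipliers and some regularity of the data. The characterization by Andreani, Haeser, Prado, and Secchin [2], for nonlinear programs with locally Lipschitzian derivatives, also rests on boundedness, namely that of the multipliers generated by an augmented Lagrangian method. Existence alone is enough for finitely many differentiable convex inequalities [19], but not for general convex systems [4]. For smooth nonlinear programs and smooth objectives it amounts to Guignard's condition [13].

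We show that the idea of tolerance in [22] removes both obstacles. In the first example of that paper, $g(x)$ is replaced by a ball of variable radius $r(x)$. This leads to the problems

$$(\mathcal P_r)\qquad \text{minimize } f(x)\quad\text{subject to } x\in F_r:=\{x\in X: d_C(g(x))\le r(x)\}.$$

Assume that $X$ has an equivalent Fréchet differentiable norm and that the norm of $Y$ is uniformly Gâteaux differentiable. Hilbert spaces qualify. Our main result, Theorem 8, contains the following statement.

> *For an arbitrary closed set $C$, property* (EB) *holds if and only if $(\mathcal P_r)$ has the multiplier property near $\overline x$ for every $C^1$ tolerance $r\ge 0$ vanishing on $F$. For convex $C$, the same is true with the class of $C^1$ tolerances vanishing at $\overline x$.*

As in the Banach–Steinhaus theorem, the failure is generic (Theorem 7). It is therefore enough to test one nonzero linear objective on the multiples of a nonmeager set of tolerances. In the same setting we recover the best constant in (EB) from existence alone (Theorem 10). This gives the identity "radius $=$ 1/modulus," which holds for metric regularity [11] but fails for error bounds under additive perturbations [10], [16].

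Sections 2 and 3 contain the tools and the direct implications, and section 4 contains the converse. In section 5 we show that affine tolerances suffice for definable data in Euclidean spaces when $C$ is convex. Section 6 treats finitely many inequalities. In section 7 we verify the examples above and test the assumptions.

We write $B(x,\rho)$ for an open ball, $B_X$ for the closed unit ball, $A^\intercal$ for a transpose, and $t^+:=\max(t,0)$. We assume $X\neq\{0\}$ and use the conventions $\inf\varnothing=1/0=\infty$ and $1/\infty=0$.

## 2. Preliminaries from nonsmooth analysis.

In sections 2–4 we make the following assumptions.

(H1) $X$ has an equivalent norm $|\cdot|$ that is Fréchet differentiable off $0$.

(H2) The norm of $Y$ is uniformly Gâteaux differentiable: for each $h\in Y$,
$$\sup_{\|z\|=1}\big(\|z+th\|+\|z-th\|-2\big)=o(t)\qquad\text{as } t\to0_+.$$

Reflexive spaces and spaces with separable dual satisfy (H1). Every separable or superreflexive space has an equivalent norm satisfying (H2); see [9]. The validity of (EB) does not depend on the choice of equivalent norms.

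Under (H1), the norm $|\cdot|$ is of class $C^1$ off $0$ and $X$ is an Asplund space. We fix a $C^1$ function $b:X\to[0,1]$ and a number $L$ such that $b=1$ near $0$, $b(v)=0$ for $\|v\|\ge1$, and $\|b'\|\le L$ on $X$. We set $b_{x,\rho}(z):=b((z-x)/\rho)$.

The symbol $\partial$ denotes the Clarke subdifferential. If $Y$ is an Asplund space, it may instead be read throughout as the limiting subdifferential. Both choices satisfy the Fermat rule and, for locally Lipschitzian functions, the inclusions
$$\partial(h_1+h_2)\subset\partial h_1+\partial h_2,\qquad \partial(h^+)\subset[0,1]\,\partial h,\qquad \partial\varphi(x)\subset g'(x)^\intercal\partial d_C(g(x)); \tag{1}$$
see [8], [21].

We write $\hat\partial$ and $\hat N$ for the Fréchet subdifferential and normal cone. The limiting normal cone $N_L(E,x)$ consists of the weak\* limits of sequences $x_n^*\in\hat N(E,x_n)$ with $x_n\to x$ in $E$. We use the *approximate sum rule* [21, Thm. 2.33]: if $x\in X$ is a local minimizer of $h_1+h_2$, with $h_1$ lower semicontinuous and $h_2$ Lipschitzian, then for each $\varepsilon>0$ there are $x_1,x_2\in B(x,\varepsilon)$ such that
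$$0\in\hat\partial h_1(x_1)+\hat\partial h_2(x_2)+\varepsilon B_{X^*}.$$

The *slope* of $\varphi$ at $x$ is
$$|\nabla\varphi|(x):=\limsup_{z\to x}\frac{(\varphi(x)-\varphi(z))^+}{\|x-z\|}.$$

The next lemma is the reason why $C$ can be arbitrary. It follows from the regularity of $-d_C$ off $C$, due to Borwein, Fitzpatrick, and Giles [6]. We include a proof.

**LEMMA 1.** *Let $x\notin F$ be a local minimizer of $\varphi-r$, where $r$ is differentiable at $x$. Then $g'(x)^\intercal y^*=r'(x)$ for every $y^*\in\partial d_C(g(x))$.*

*Proof.* Let $y:=g(x)$, $v\in X$, and $h:=g'(x)v$. By (H2) and homogeneity, there is a function $\varepsilon(t)\to0$ such that
$$\|z+th\|+\|z-th\|\le2\|z\|+t\varepsilon(t)\qquad\text{whenever } \|z\|\ge d_C(y)/2.$$
For $y'$ near $y$ and $0<s<t$, choose $c\in C$ such that $z:=y'-c$ satisfies $\|z\|\le d_C(y')+s^2$. By convexity of the norm,
$$\frac{d_C(y'+sh)-d_C(y')}{s}\le\frac{\|z+th\|-\|z\|}{t}+s\le\frac{d_C(y')+s^2-d_C(y'-th)}{t}+\varepsilon(t)+s.$$
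Taking the upper limit as $y'\to y$ and $s\to0_+$, we get
$$\langle y^*,h\rangle\le\frac{d_C(y)-d_C(y-th)}{t}+\varepsilon(t).$$
Now $d_C(y-th)=\varphi(x-tv)+o(t)$, and $\varphi(x)-\varphi(x-tv)\le r(x)-r(x-tv)$ for small $t$. Hence $\langle y^*,g'(x)v\rangle\le r'(x)v$. Since $v$ is arbitrary, equality holds. ∎

## 3. Multipliers and error bounds under tolerance.

For a locally Lipschitzian function $r$ and $x\in F_r$, set $K_r(x):=\{0\}$ if $\varphi(x)<r(x)$, and
$$K_r(x):=\big\{\mu\,(g'(x)^\intercal y^*+w^*):\ \mu\ge0,\ y^*\in\partial d_C(g(x)),\ w^*\in\partial(-r)(x)\big\}$$
if $\varphi(x)=r(x)$. We say that $f$ *has a multiplier at $x$* for $(\mathcal P_r)$ if
$$0\in\partial f(x)+K_r(x). \tag{2}$$

For $r=0$ this is the Karush–Kuhn–Tucker rule. If the spaces are Euclidean, $\partial$ is the limiting subdifferential, and $r\ge0$ is of class $C^1$, then (2) means that for some $c\in C$ and $y^*\in N_L(C,c)$,
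$$\|g(x)-c\|\le r(x),\qquad \langle y^*,g(x)-c\rangle=r(x)\|y^*\|,\qquad 0\in\partial f(x)+g'(x)^\intercal y^*-\|y^*\|r'(x).$$
This is the rule of [22] for ball-valued constraints; see [22, Lem. 16].

**DEFINITION 2.** *A tolerance is a locally Lipschitzian function $r:X\to\mathbb R_+$ with $r(\overline x)=0$. We consider the following properties.*

(L$_r$) *There is a neighborhood of $\overline x$ in which every locally Lipschitzian $f$ has a multiplier at each of its local minimizers on $F_r$.*

(EB$_r$) *For some $\beta>0$ one has $d(\cdot,F_r)\le\beta(\varphi-r)^+$ near $\overline x$.*

*A point $x$ is singular for $(\mathcal P_r)$ if it is an isolated point of $F_r$ and $K_r(x)=\{0\}$.*

A singular point is a local minimizer of every objective $f$, and $f$ has a multiplier there only if $0\in\partial f(x)$. By Lemma 1, a point $x$ is singular whenever $r$ is of class $C^1$ near $x$ and
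$$r(x)=\varphi(x)>0,\qquad r(z)<\varphi(z)\ \text{ for all } z\ne x \text{ near } x. \tag{3}$$

**LEMMA 3.** *Suppose that $d(\cdot,F_r)\le\beta(\varphi-r)^+$ on an open set $V$. If $f$ is $\kappa$-Lipschitzian near a local minimizer $x\in V$ of $f$ on $F_r$, then (2) holds with $\mu\le\kappa\beta$. In particular,* (EB$_r$) *implies* (L$_r$).

*Proof.* By the penalization lemma [8, Prop. 2.4.3], $x$ is a local minimizer of $f+\kappa d(\cdot,F_r)$, hence of $f+\kappa\beta(\varphi-r)^+$. If $\varphi(x)<r(x)$, the last term vanishes near $x$. Otherwise apply (1). ∎

We fix a closed set $Z$ with $\overline x\in Z\subset F$, on which no tolerance is granted. The main cases are $Z=F$ and $Z=\{\overline x\}$. Let $\mathcal T_Z$ be the set of $C^1$ tolerances $r$ that vanish on $Z$ and satisfy
$$\|r\|_1:=\sup_X|r|+\sup_X\|r'\|<\infty.$$
It is a complete metric space for this norm. Boundedness is no restriction for local questions, since $r$ can be multiplied by some $b_{\overline x,\rho}$. Each $r\in\mathcal T_Z$ attains its minimum at $\overline x$. Hence $r'(\overline x)=0$, and the Lipschitz rate $\operatorname{lip}r(\overline x)$ is $0$.

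Let $\mathrm{er}$ be the infimum of the constants $\beta$ in (EB). Thus
$$\frac1{\mathrm{er}}=\liminf_{x\to\overline x,\ x\notin F}\frac{\varphi(x)}{d_F(x)},\qquad\text{and we set}\qquad \sigma_Z:=\liminf_{x\to\overline x,\ x\notin F}\max\Big(|\nabla\varphi|(x),\frac{\varphi(x)}{d_Z(x)}\Big).$$
For $Z=\{\overline x\}$, this is Kruger's modified strict slope [15]. The next two proofs adapt standard slope arguments.

**PROPOSITION 4.** *Let $r$ be a tolerance vanishing on $Z$, and let $0<\gamma<\sigma_Z-\operatorname{lip}r(\overline x)$. Then there is a neighborhood of $\overline x$ on which*
$$\gamma\, d(\cdot,F_{tr})\le(\varphi-tr)^+\qquad\text{for all } t\in[0,1].$$

*Proof.* Choose $\eta>\operatorname{lip}r(\overline x)$ with $\gamma+\eta<\sigma_Z$. Choose $\delta>0$ such that $r$ is $\eta$-Lipschitzian on $B(\overline x,4\delta)$ and
$$\max\big(|\nabla\varphi|,\ \varphi/d_Z\big)>\gamma+\eta\qquad\text{on } B(\overline x,2\delta)\setminus F. \tag{4}$$
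Then $r\le\eta d_Z$ on $B(\overline x,2\delta)$. The same choices work for $tr$, so we may take $t=1$.

Let $\psi:=(\varphi-r)^+$, and suppose that $\psi(x)<\gamma d(x,F_r)$ for some $x\in B(\overline x,\delta)$. Ekeland's principle gives a point $z$ that minimizes $\psi+\gamma\|\cdot-z\|$ and satisfies $\psi(z)+\gamma\|z-x\|\le\psi(x)$. Then $\|z-x\|<d(x,F_r)<\delta$ and
$$\psi(z)<\gamma d(z,F_r)\le\gamma d_Z(z).$$
Thus $z\notin F_r$, and $\psi=\varphi-r$ near $z$. It follows that $|\nabla\varphi|(z)\le\gamma+\eta$ and $\varphi(z)\le(\gamma+\eta)d_Z(z)$, contrary to (4). ∎

**PROPOSITION 5.** *If $Z=F$, or if $C$ is convex, then $\sigma_Z=1/\mathrm{er}$.*

*Proof.* Proposition 4 with $r=0$ gives $\sigma_Z\le1/\mathrm{er}$. For $Z=F$ the reverse inequality follows from the definitions.

Let $C$ be convex and $\varepsilon>0$. For $x\notin F$, choose $z\in F$ with $\|z-x\|\le(1+\varepsilon)d_F(x)$. If $x$ is close to $\overline x$, then
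$$\|g(x)+g'(x)(z-x)-g(z)\|\le\varepsilon\|z-x\|.$$
The convexity of $d_C$ gives
$$\varphi(x+t(z-x))\le(1-t)\varphi(x)+t\varepsilon\|z-x\|+o(t).$$
Hence $|\nabla\varphi|(x)\ge(1+\varepsilon)^{-1}\varphi(x)/d_F(x)-\varepsilon$, and $\sigma_Z\ge1/\mathrm{er}$. ∎

## 4. From the existence of multipliers to the error bound.

We first build small tolerances that touch the residual from below. Gfrerer [12] used small smooth perturbations of a related kind to destroy subregularity. Ours must be nonnegative, so that they only relax the constraint.

**LEMMA 6.** *Let $s>\sigma_Z$. There are points $x$ arbitrarily close to $\overline x$ for which one can find a $C^1$ function $m$ with*
$$0<m(x)=\varphi(x)<s\,d_Z(x),\qquad\|m'(x)\|<s,\qquad m\le\varphi-\|\cdot-x\|^2\ \text{ near } x, \tag{5}$$
*and a function $q\in\mathcal T_Z$ that equals $m$ near $x$, vanishes outside $B(x,d_Z(x)/2)$, and satisfies $\|q\|_1\le3(L+1)s$.*

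*Proof.* Take $s'\in\,]\sigma_Z,s[$. Arbitrarily close to $\overline x$ there is a point $x_0$ with $0<\varphi(x_0)<s'd_Z(x_0)$ and $|\nabla\varphi|(x_0)<s'$. It is a local minimizer of $\varphi+s'\|\cdot-x_0\|$. The approximate sum rule gives $x$ arbitrarily close to $x_0$ and $p\in\hat\partial\varphi(x)$ with $\|p\|<s$. We may assume that $d:=d_Z(x)\le1$ and $0<\varphi(x)<sd$.

By the definition of $\hat\partial$, there is a continuous nondecreasing function $\alpha$ on $\mathbb R_+$, with $\alpha(0)=0$, such that for small $v$
$$\varphi(x+v)-\|v\|^2\ge\varphi(x)+\langle p,v\rangle-|v|\,\alpha(|v|).$$
Then
$$m(x+v):=\varphi(x)+\langle p,v\rangle-\int_0^{2|v|}\alpha(\tau)\,d\tau$$
is of class $C^1$ and satisfies (5).

Choose $\rho>0$ so small that $s\rho\le\varphi(x)$ and that $b_{x,d/2}=1$ and $\|m'\|\le s$ on $B(x,\rho)$. Set
$$q:=\varphi(x)\,b_{x,d/2}+(m-\varphi(x))\,b_{x,\rho}.$$
Since $|m-\varphi(x)|\le s\rho$ on $B(x,\rho)$, we have $0\le q\le2\varphi(x)\le2s$ and $\|q'\|\le2Ls+(1+L)s$. The other assertions are clear. ∎

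**THEOREM 7.** *Assume* (H1), (H2), *and $\sigma_Z=0$.*

(a) *There is $r\in\mathcal T_Z$ such that singular points of $(\mathcal P_r)$ accumulate at $\overline x$.*

(b) *For all $r$ in a residual subset of $\mathcal T_Z$ and every neighborhood $V$ of $\overline x$, the numbers $t$ for which $(\mathcal P_{tr})$ has a singular point in $V$ are dense in $]0,\infty[$.*

(c) *For all $r$ in a residual subset of $\mathcal T_Z$ one has $N_L(F_r,\overline x)=X^*$.*

*Proof.* (a) Lemma 6 gives pairs $(x_n,q_n)$ with $\|q_n\|_1\le2^{-n}$ and $a_{n+1}<a_n/4$, where $a_n:=\|x_n-\overline x\|$. The function $q_n$ vanishes outside the shell $\{a_n/2<\|\cdot-\overline x\|<3a_n/2\}$, and these shells are disjoint. So $r:=\sum_nq_n$ belongs to $\mathcal T_Z$ and satisfies (3) at each $x_n$.

(b) Fix an integer $k\ge1$ and a nonempty open interval $I\subset\,]0,\infty[$. Call a closed ball $U\subset B(\overline x,1/k)$ of positive radius *admissible* if
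$$0<\inf_U\varphi\le\sup_U\varphi<\infty,\qquad\inf_Ud_Z>0.$$
On such a ball, $Q_r:=r/\varphi$ depends continuously on $r$ for the uniform norm. Therefore
$$W(U):=\Big\{r\in\mathcal T_Z:\ \sup_{\operatorname{bd}U}Q_r<\sup_UQ_r,\quad 1/\sup_UQ_r\in I\Big\}$$
is open.

*Step 1: the union of the sets $W(U)$ is dense.* For $r\in\mathcal T_Z$ we have $r(\overline x)=0$ and $r'(\overline x)=0$, so $\|r\,b_{\overline x,\delta}\|_1\to0$ as $\delta\to0$. Thus the elements of $\mathcal T_Z$ that vanish near $\overline x$ are dense.

Let $r_0$ be such an element and let $t\in I$. Take $(x,q)$ from Lemma 6, with $\|q\|_1$ as small as we wish, $x\in B(\overline x,1/k)$, and $r_0=0$ near $x$. A small ball $U$ centered at $x$ is admissible. By (5), the function $r:=r_0+q/t$ satisfies
$$\sup_UQ_r=1/t,\qquad\sup_{\operatorname{bd}U}Q_r\le\theta/t, \tag{6}$$
where $\theta<1$ does not depend on $t$. Hence $r\in W(U)$.

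*Step 2: for fixed $U$, the supremum is generically attained at a single point.* We follow the proof of the Deville–Godefroy–Zizler variational principle [9]. Let $S_j(U)$ be the set of $r\in\mathcal T_Z$ for which some $z\in U$ satisfies
$$Q_r(z)>\sup\{Q_r(w):\ w\in U,\ \|w-z\|\ge1/j\}.$$
This set is open. To see that it is dense, fix $0<\rho<\min(1/j,\inf_Ud_Z)$. Given $r$ and $\varepsilon>0$, choose $z\in U$ with $Q_r(z)>\sup_UQ_r-\varepsilon/\sup_U\varphi$. Then $r+\varepsilon b_{z,\rho}$ belongs to $S_j(U)$ and lies within $\varepsilon(1+L/\rho)$ of $r$.

If $r\in\bigcap_jS_j(U)$, every maximizing sequence of $Q_r$ in $U$ is Cauchy. So $Q_r$ has exactly one maximizer on $U$.

*Step 3: conclusion.* Take a maximal family $(O_a)$ of pairwise disjoint nonempty open subsets of $\mathcal T_Z$, each contained in some $W(U_a)$. By Step 1 its union is dense. Hence
$$\mathcal R(k,I):=\bigcap_j\bigcup_a\big(O_a\cap S_j(U_a)\big)$$
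is residual. By disjointness, each $r\in\mathcal R(k,I)$ belongs to $W(U)\cap\bigcap_jS_j(U)$ for one ball $U=U_a$.

The maximizer $x$ of $Q_r$ on $U$ is then interior to $U$, and $t:=1/Q_r(x)$ lies in $I$. The tolerance $tr$ satisfies (3) at $x$, so $x$ is singular for $(\mathcal P_{tr})$. It remains to intersect the sets $\mathcal R(k,I)$ over all $k$ and all $I$ with rational endpoints.

(c) For fixed $k$, consider the set of $r\in\mathcal T_Z$ such that
$$\sup_{\operatorname{bd}U}Q_r<1<\sup_UQ_r$$
for some admissible $U$. It is open, and it is dense by (6) with $t$ slightly less than $1$. Let $r$ belong to this set for every $k$, and let $x^*\in X^*$.

For each $k$, the set $E:=F_r\cap U$ is nonempty, closed, bounded, and contained in the interior of $U$. By Ekeland's principle, some $z\in E$ minimizes $-x^*+k^{-1}\|\cdot-z\|$ on $E$. The approximate sum rule then gives $z_k\in E$ and
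$$z_k^*\in\hat N(E,z_k)=\hat N(F_r,z_k)\quad\text{with}\quad\|z_k^*-x^*\|\le2/k.$$
Since $z_k\to\overline x$, we get $x^*\in N_L(F_r,\overline x)$. ∎

We can now prove the main result.

**THEOREM 8.** *Assume* (H1) *and* (H2). *Let $g$ be of class $C^1$, let $C$ be closed, and let $Z$ be closed with $\overline x\in Z\subset F$. The following assertions are equivalent.*

(a) (EB$_r$) *holds for every $r\in\mathcal T_Z$.*

(b) (L$_r$) *holds for every $r\in\mathcal T_Z$.*

(c) *For each $r$ in some nonmeager subset of $\mathcal T_Z$, there are $f\in X^*\setminus\{0\}$, a nonempty open interval $I\subset\,]0,\infty[$, and a neighborhood $V$ of $\overline x$ such that, for all $t\in I$, $f$ has a multiplier at each of its local minimizers on $F_{tr}$ that lie in $V$.*

(d) $\sigma_Z>0$.

*If $Z=F$, or if $C$ is convex, they are equivalent to* (EB).

*Proof.* Since $\operatorname{lip}r(\overline x)=0$ for $r\in\mathcal T_Z$, Proposition 4 and Lemma 3 show that (d) implies (a), and also (c) with $I=\,]0,1[$. Lemma 3 shows that (a) implies (b).

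A nonzero linear objective has no multiplier at a singular point. Thus, if $\sigma_Z=0$, assertions (b) and (c) fail by parts (a) and (b) of Theorem 7. The last statement follows from Proposition 5. ∎

*Remark.* Existence therefore forces boundedness. Under (b) or (c), for any $\beta>1/\sigma_Z$ and any $r\in\mathcal T_Z$, the multipliers of $\kappa$-Lipschitzian objectives can be taken with $\mu\le\kappa\beta$ near $\overline x$.

*Remark.* The theorem also applies to the set-valued constraint $G(x)\cap C\ne\varnothing$ of [22], if tolerance is granted in both variables. Suppose that
$$M:=\{(x,y-c):\ y\in G(x),\ c\in C\}$$
is closed and that $X\times Y$ has an equivalent norm satisfying (H2). The constraint reads $(x,0)\in M$. Its error bound is equivalent to the estimate $d_F\le\beta\operatorname{gap}(G(\cdot),C)$ of [22]. Indeed, for the sum norm one has $d((x,0),M)\le\operatorname{gap}(G(x),C)$. Conversely, that estimate gives $d_F(x)\le\|x-x'\|+\beta\|u\|$ for $(x',u)\in M$ with $x'$ near $\overline x$.

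For convex $C$, the test can be made at the single point $\overline x$, against a cone that does not depend on the tolerance.

**THEOREM 9.** *In the setting of Theorem 8, let $C$ be convex. If* (EB) *holds, then for every $r\in\mathcal T_Z$*
$$N_L(F_r,\overline x)=g'(\overline x)^\intercal N(C,g(\overline x)). \tag{7}$$
*Conversely, if (7) holds for a nonmeager set of $r\in\mathcal T_Z$, then* (EB) *holds.*

*Proof.* Let $A:=g'(\overline x)$ and $N:=N(C,g(\overline x))$. For $y^*\in N\cap B_{Y^*}$ we have
$$\langle y^*,g(x)-g(\overline x)\rangle\le\varphi(x). \tag{8}$$
On $F_r$ the right side is at most $r(x)=o(\|x-\overline x\|)$. Hence $A^\intercal N\subset\hat N(F_r,\overline x)$.

Assume (EB), so that (EB$_r$) holds. Let $x_n\to\overline x$, and let $x_n^*\in\hat N(F_r,x_n)$ converge weak\* to $x^*$. The sequence $(x_n^*)$ is bounded, and $x_n$ is a local minimizer of $-x_n^*+n^{-1}\|\cdot-x_n\|$ on $F_r$. Lemma 3 gives a bounded sequence $(\mu_n)$ in $\mathbb R_+$ and $y_n^*\in\partial d_C(g(x_n))$ with
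$$\big\|x_n^*-\mu_n\big(g'(x_n)^\intercal y_n^*-r'(x_n)\big)\big\|\le1/n.$$
We have $r'(x_n)\to0$, and the weak\* cluster points of the bounded sequence $(y_n^*)$ belong to $\partial d_C(g(\overline x))\subset N$. Thus $x^*\in A^\intercal N$.

Now suppose that (7) holds on a nonmeager set and that (EB) fails. Proposition 5 and Theorem 7(c) give $A^\intercal N=X^*$. The closed convex set $A^\intercal(N\cap B_{Y^*})$ is then absorbing, so it contains $cB_{X^*}$ for some $c>0$. By (8),
$$\varphi(x)\ge c\|x-\overline x\|-o(\|x-\overline x\|).$$
This implies (EB), a contradiction. ∎

Penot [22] relates $\mathrm{er}$ to the size of the multipliers. The next theorem obtains it from their existence.

**THEOREM 10.** *In the setting of Theorem 8, let $r$ range over all tolerances vanishing on $Z$. Then*
$$\inf\{\operatorname{lip}r(\overline x):\ (\mathrm L_r)\text{ fails}\}=\inf\{\operatorname{lip}r(\overline x):\ (\mathrm{EB}_r)\text{ fails}\}=\sigma_Z.$$
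*If $Z=F$, or if $C$ is convex, the common value is $1/\mathrm{er}$.*

*Proof.* By Lemma 3 and Proposition 4, the first infimum is at least the second, and the second is at least $\sigma_Z$.

Let $s>\sigma_Z$, and take $x$ and $m$ as in (5). Choose $\delta>0$ and a closed ball $U\subset B(\overline x,2\|x-\overline x\|)$ centered at $x$ on which $m$ is $s$-Lipschitzian and $0<m\le s\,d_Z-\delta$. Set
$$r_x(z):=\Big(\sup_{w\in U}\big(m(w)-s\|z-w\|\big)\Big)^+.$$
This function is $s$-Lipschitzian and equals $m$ on $U$. Since $r_x\le(s\,d_Z-\delta)^+$, it vanishes on $Z$ and near $\overline x$. Since $m(w)\le s\|w-\overline x\|$ on $U$, it also vanishes outside $B(\overline x,4\|x-\overline x\|)$.

We can therefore choose such points $x_n\to\overline x$ so that the functions $r_{x_n}$ have disjoint supports. Then $r:=\sup_nr_{x_n}$ is an $s$-Lipschitzian tolerance that vanishes on $Z$ and satisfies (3) at each $x_n$. So (L$_r$) fails. The last assertion follows from Proposition 5. ∎

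## 5. Affine tolerances.

Constant tolerances do not detect the failure of (EB), as we shall see in Example 1. For tame data with $C$ convex, a small linear term is enough. We use $F_r$ and (2) for an affine function $r$, but only at points where $r$ is positive.

In this section $X$ and $Y$ are Euclidean spaces, and *definable* refers to a fixed o-minimal structure on the real field. Semialgebraic data are an example. We need Kurdyka's inequality [17, Thm. 1]. If $\varphi$ is positive, definable, and of class $C^1$ on a bounded open set, there are $s_0>0$ and an increasing $C^1$ function $\chi$ on $]0,s_0[$, with $\chi(0_+)=0$, such that on that set
$$\chi'(\varphi(x))\,\|\nabla\varphi(x)\|\ge1\qquad\text{whenever }\varphi(x)<s_0. \tag{9}$$

**THEOREM 11.** *Let $X$ and $Y$ be Euclidean spaces, let $g$ be of class $C^1$ and definable near $\overline x$, and let $C$ be closed, convex, and definable. Then* (EB) *is equivalent to the following property.*

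(A) *There is $\varepsilon>0$ such that, for every affine $r$ with $\|r'\|<\varepsilon$, every convex $f:X\to\mathbb R$ has a multiplier at each of its local minimizers $x$ on $F_r$ with $\|x-\overline x\|<\varepsilon$ and $r(x)>0$.*

*Proof.* Since $C$ is convex, $\varphi$ is of class $C^1$ off $F$. If (EB) holds, Proposition 5 and its proof give $\varepsilon>0$ such that $\|\nabla\varphi\|>\varepsilon$ on $B(\overline x,\varepsilon)\setminus F$. At the points considered in (A), the constraint $\varphi-r\le0$ is then either inactive or smooth with nonzero gradient. So (2) holds.

Conversely, assume that (A) holds and (EB) fails. We decrease $\varepsilon$ so that $\varphi$ is definable on $B(\overline x,\varepsilon)$, and we set
$$\Omega:=\{x\in B(\overline x,\varepsilon)\setminus F:\ \|\nabla\varphi(x)\|<\varepsilon\}.$$

*Step 1: $\varphi$ is concave on every open ball contained in $\Omega$.* We use the test function argument behind the viscosity characterization of convexity [1]. Suppose that $\varphi$ is not concave on such a ball. In suitable orthonormal coordinates $(u,w)\in\mathbb R\times\mathbb R^{n-1}$, the ball contains a cylinder
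$$D:=[u_0,u_1]\times\{\|w\|\le\rho\}$$
with the following property. For some affine function $\ell$, the difference $\varphi-\ell$ vanishes at both ends of the axis of $D$ and is negative somewhere on the axis.

For small $\eta>0$ and all $K>0$, the function
$$h(u,w):=(\varphi-\ell)(u,w)-\eta^2(u-u_0)(u-u_1)+K^2\|w\|^2$$
has the same property. As $K\to\infty$, its minimizers on $D$ cluster at its minimizers on the axis, which are not endpoints. So for large $K$ it has a minimizer $x$ interior to $D$.

Let $r:=\varphi(x)+\langle\nabla\varphi(x),\cdot-x\rangle$. Since $\nabla h(x)=0$ and $h-\varphi$ is quadratic,
$$(\varphi-r)(x+(u,w))\ge\eta^2u^2-K^2\|w\|^2\qquad\text{for small }(u,w).$$
Hence $x$ is a local minimizer on $F_r$ of the convex function
$$f(x+(u,w)):=K\|w\|-\eta u.$$
But $K_r(x)=\{0\}$ and $0\notin\partial f(x)$. As $x\in\Omega$, this contradicts (A).

*Step 2: a small gradient is carried up to a fixed level.* Apply (9) on $B(\overline x,\varepsilon)\setminus F$, and fix $s\in\,]0,s_0[$ with $\chi(s)<\varepsilon/4$. Since $\sigma_F=0$, there is $x_0\in\Omega$ with
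$$\|x_0-\overline x\|<\varepsilon/4,\qquad\varphi(x_0)<s,\qquad\chi'(s)\|\nabla\varphi(x_0)\|<1. \tag{10}$$
Let $x(\cdot)$ be a maximal solution in $\Omega$ of $\dot x=\nabla\varphi(x)$ with $x(0)=x_0$. By Step 1, for small $\tau>0$ the function $t\mapsto\|x(t+\tau)-x(t)\|$ is locally nonincreasing. Dividing by $\tau$ and letting $\tau\to0$, we see that $\|\nabla\varphi(x(t))\|$ is nonincreasing.

As long as $\varphi(x(t))\le s$, inequality (9) gives
$$\|\dot x(t)\|\le\frac d{dt}\chi(\varphi(x(t))).$$
So the trajectory has length less than $\varepsilon/4$, and it stays in the set
$$\{x:\ \|x-\overline x\|\le\varepsilon/2,\ \ \varphi(x_0)\le\varphi(x)\le s,\ \ \|\nabla\varphi(x)\|\le\|\nabla\varphi(x_0)\|\}.$$
This is a compact subset of $\Omega$ on which $\nabla\varphi$ does not vanish. The trajectory therefore reaches the level $s$ in finite time. At that point (9) contradicts (10). ∎

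## 6. An explicit tolerance for inequalities.

Let $X$ be any Banach space, let $Y:=\mathbb R^m$ with the Euclidean norm, and let $C:=\mathbb R^m_-$, so that $\varphi(x)=\|g(x)^+\|$. An equality is written as two inequalities. Discarding inactive constraints, we assume that $g(\overline x)=0$. Set
$$A:=g'(\overline x),\qquad\Lambda:=\{\lambda\in\mathbb R^m_+:\ A^\intercal\lambda=0\},\qquad I(x):=\{i:\ g_i(x)>0\}.$$
The nonzero elements of $\Lambda$ are the abnormal multipliers at $\overline x$.

Consider the least tolerance that makes the linearized constraint consistent:
$$\overline r(x):=\min_{v\in X}\|(g(x)+Av)^+\|.$$
It is a variant, with the Jacobian frozen at $\overline x$, of the relaxation used by Burke and Han [7].

**THEOREM 12.** *In the setting of this section, with $g$ of class $C^1$, there is always $\beta>0$ such that $d(\cdot,F_{\overline r})\le\beta\varphi$ near $\overline x$. Moreover, the following assertions are equivalent.*

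(a) (EB) *holds.*

(b) *The sets $F_{\overline r}$ and $F$ coincide near $\overline x$.*

(c) *There is a neighborhood of $\overline x$ in which $I(x)$ is never equal to the support of an abnormal multiplier.*

*Proof.* The polyhedral cone $S:=A(X)+\mathbb R^m_-$ has polar $\Lambda$. Let $P_S$ and $P_\Lambda$ be the projections onto these cones. By Moreau's decomposition,
$$h:=P_S\circ g=g-P_\Lambda\circ g\le g,\qquad\overline r=\|P_\Lambda\circ g\|.$$

Apply Hoffman's bound [14] on a finite-dimensional complement of $\ker A$. It gives $H>0$ such that for each $y\in S$ there is $v\in X$ with $y+Av\le0$ and $\|v\|\le H\|y^+\|$.

The map $P_S$ is nonexpansive and satisfies $P_S(y+Av)=P_S(y)+Av$. Hence, for $x$ and $x+v$ near $\overline x$,
$$\|h(x+v)-h(x)-Av\|\le\|g(x+v)-g(x)-Av\|\le\|v\|/(2H).$$
If $v$ is associated with $y:=h(x)$, we get $\|h(x+v)^+\|\le\|h(x)^+\|/2$. Starting close enough to $\overline x$ and iterating, we obtain in the limit a point $z$ with
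$$h(z)\le0,\qquad\|z-x\|\le2H\|h(x)^+\|\le2H\varphi(x).$$
Then $g(z)\le P_\Lambda(g(z))$, so $z\in F_{\overline r}$. This proves the first assertion and the implication (b)$\Rightarrow$(a).

(a)$\Rightarrow$(c). There are finitely many supports. So if (c) fails, there are $\lambda\in\Lambda\setminus\{0\}$ and $x_n\to\overline x$ with $I(x_n)=\operatorname{supp}\lambda$. Let $c$ be the least positive entry of $\lambda$, and choose $z_n\in F$ with $\|x_n-z_n\|\le2d_F(x_n)$. Since $A^\intercal\lambda=0$,
$$c\,\varphi(x_n)\le\langle\lambda,g(x_n)\rangle\le\langle\lambda,g(x_n)-g(z_n)\rangle=o(d_F(x_n)).$$
Thus (a) fails.

(c)$\Rightarrow$(b). If $x\in F_{\overline r}\setminus F$, then $v=0$ minimizes $\|(g(x)+Av)^+\|^2$. Hence $A^\intercal g(x)^+=0$, and $g(x)^+$ is an abnormal multiplier with support $I(x)$. ∎

*Remark.* Quasinormality [5], which is sufficient for (EB) [20], forbids the inclusion $\operatorname{supp}\lambda\subset I(x)$ near $\overline x$. Theorem 12 shows that forbidding equality is necessary and sufficient. The exact criteria in [2] and [18] compare the sizes of the violations, whereas (c) uses only their signs.

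## 7. Some illustrations.

The multipliers exhibited below are valid for the limiting subdifferential, hence for both choices of $\partial$. Throughout, $\overline x=0$. We use twice the fact that (EB) fails when $g'(0)=0$ and $0$ is a boundary point of $F$, since then $\varphi=o(d_F)$.

**Example 1 and the class of tolerances.** By this fact, (EB) fails. Let $r\ge0$ be either a constant or a $C^3$ function with $r(0)=0$. We show that multipliers exist near $0$.

We have $d_F(x)=O(\|x\|^{3/2})$ and $F\subset F_r$. So a locally Lipschitzian $f$ with a local minimum on $F_r$ at $0$ satisfies $0\in\hat\partial f(0)$. At the other points it suffices to check that $g(x)=r(x)$ implies $g'(x)\ne r'(x)$. This is clear for constant $r$.

For $r$ of class $C^3$, suppose that both equalities hold along a sequence of nonzero points tending to $0$. Along it, $x_1>0$, $x_2^2\le x_1^3$, and $r(x)\le x_1^3$. Taylor's formula gives $r_{11}(0)=0$, where subscripts denote partial derivatives. Since $r\ge0$, it follows that $r_{12}(0)=0$ and $r_{111}(0)=0$. Thus $r_1(x)=o(x_1^2)$ along the sequence, whereas $g_1(x)=3x_1^2$. This is a contradiction.

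Therefore (L) holds, and in Theorem 8(b) one cannot restrict to tolerances of class $C^3$, even for polynomial data.

**Example 2 and bounded multipliers.** Here $F=\{x_2=0\}$ and
$$g'(x_1,0)^\intercal y^*=(2x_1y_2^*,\ y_1^*-y_2^*).$$
The two unit normals to $F$ are the images of $(\pm1,0,0)$ if $x_1\ne0$, and of $(-1,0,0)$ and $(0,-1,0)$ if $x_1=0$. In each case these vectors are Fréchet normals to $C$ at $g(x_1,0)$. So every $\kappa$-Lipschitzian objective has a multiplier with $\mu\le\kappa$ at its local minimizers. Yet $\varphi(t,t^2)\le t^4$, while $d_F(t,t^2)=t^2$.

**The choice of $Z$ matters for nonconvex $C$.** Let
$$g(x):=(x_2,\ x_2-x_1^2,\ x_1^2/2),\qquad C:=\{y_1=0\}\cup\{y_2=y_3=0\}.$$
Then $F=\{x_2=0\}$ and
$$\varphi(x)=\min\Big(|x_2|,\ \sqrt{(x_2-x_1^2)^2+x_1^4/4}\Big)\ge|x_2|/\sqrt5.$$
So (EB) holds. At $(t,t^2)$, with $t\neq0$, we have $\varphi=t^2/2$ and $\nabla\varphi=(t,0)$. Hence $\sigma_{\{0\}}=0$.

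**Assumption (H2) cannot be dropped.** Let $X:=\mathbb R$, let $Y:=\mathbb R^2$ with the sum norm, and let
$$g(x):=(x,0),\qquad C:=\{0\}\cup\{(2^{-k},8^{-k}):\ k\ge2\}.$$
Then $F=\{0\}$ and (EB) fails. Off $0$, the function $\varphi$ is locally piecewise affine with slopes $\pm1$. For $r\in\mathcal T_F$, the one-sided derivatives of $\varphi-r$ are therefore nonzero at all $x\ne0$ near $0$. At such a point of $F_r$ a local error bound holds, and Lemma 3 gives multipliers. At $0$ we have $\pm1\in\partial\varphi(0)$, so $K_r(0)=\mathbb R$ by (1). Thus (L$_r$) holds for every $r\in\mathcal T_F$.

**Theorem 11 needs definability.** Let $h$ be a $C^\infty$ function supported in $[1,2]$ such that $\{h>0\}$ is a nonempty interval on which $h$ is concave. Set
$$g(x):=\sum_{k\ge1}e^{-k^2}h(2^kx),\qquad C:=\mathbb R_-.$$
Then $g$ is of class $C^\infty$ and (EB) fails. If $r$ is affine, $g(x)=r(x)>0$, and $g'(x)=r'$, then concavity makes $x$ an interior point of $F_r$. So (A) holds.

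**Theorem 11 needs nonsmooth objectives.** Let $g(x):=x_1x_2$ and $C:=\{0\}$, so that (EB) fails along the diagonal. If $r$ is affine, $\varphi(x)=r(x)>0$, and $\nabla\varphi(x)=r'$, then near $x$ the set $F_r$ is a union of two opposite quadrants with vertex $x$. A $C^1$ objective minimized there has zero gradient. So (A) holds if it is restricted to $C^1$ objectives.

## 8. Synopsis.

The diagram summarizes Theorem 8. It assumes (H1), (H2), and either $Z=F$ or $C$ convex. The tolerance $r$ ranges over $\mathcal T_Z$.

$$\begin{array}{ccccc}
(\mathrm{EB}) & \overset{5}{\Longleftrightarrow} & \sigma_Z>0 & \overset{4}{\Longrightarrow} & (\mathrm{EB}_r)\text{ for all } r\\[2pt]
 & & \Uparrow{\scriptstyle 7} & & \Downarrow{\scriptstyle 3}\\[2pt]
 & & (\mathrm L_r)\text{ for all } r & \Longleftarrow & \text{bounded multipliers for all } r
\end{array}$$

Under their own assumptions, Theorems 9, 11, and 12 add three further conditions equivalent to (EB): formula (7), property (A), and the sign condition. We do not know whether the equivalence between (EB) and assertion (b) of Theorem 8 remains true without (H1).

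## REFERENCES

[1] O. Alvarez, J.-M. Lasry, and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl., 76 (1997), pp. 265–288.

[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin, *Primal-Dual Global Convergence of an Augmented Lagrangian Method under the Error Bound Condition*, preprint, Optimization Online, 2025, revised 2026.

[3] D. Azé, *Characterizations of the Lagrange-Karush-Kuhn-Tucker Property*, preprint, Optimization Online, 2014.

[4] H. H. Bauschke, J. M. Borwein, and P. Tseng, *Bounded linear regularity, strong CHIP, and CHIP are distinct properties*, J. Convex Anal., 7 (2000), pp. 395–412.

[5] D. P. Bertsekas and A. E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optim. Theory Appl., 114 (2002), pp. 287–343.

[6] J. M. Borwein, S. P. Fitzpatrick, and J. R. Giles, *The differentiability of real functions on normed linear space using generalized subgradients*, J. Math. Anal. Appl., 128 (1987), pp. 512–534.

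[7] J. V. Burke and S.-P. Han, *A robust sequential quadratic programming method*, Math. Programming, 43 (1989), pp. 277–303.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[9] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[10] A. L. Dontchev, H. Gfrerer, A. Y. Kruger, and J. V. Outrata, *The radius of metric subregularity*, Set-Valued Var. Anal., 28 (2020), pp. 451–473.

[11] A. L. Dontchev, A. S. Lewis, and R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc., 355 (2003), pp. 493–517.

[12] H. Gfrerer, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

[13] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

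[14] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[15] A. Y. Kruger, *Error bounds and metric subregularity*, Optimization, 64 (2015), pp. 49–79.

[16] A. Y. Kruger, M. A. López, and M. A. Théra, *Perturbation of error bounds*, Math. Program., 168 (2018), pp. 533–554.

[17] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[18] M. H. Li, K. W. Meng, and X. Q. Yang, *On error bound moduli for locally Lipschitz and regular functions*, Math. Program., 171 (2018), pp. 463–487.

[19] W. Li, *Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities*, SIAM J. Optim., 7 (1997), pp. 966–978.

[20] L. Minchenko and A. Tarakanov, *On error bounds for quasinormal programs*, J. Optim. Theory Appl., 148 (2011), pp. 571–579.

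[21] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation.* I, Springer-Verlag, Berlin, 2006.

[22] J.-P. Penot, *Error bounds and multipliers in constrained optimization problems with tolerance*, SIAM J. Optim., 29 (2019), pp. 522–540.

[23] X. Y. Zheng and K. F. Ng, *Calmness for L-subsmooth multifunctions in Banach spaces*, SIAM J. Optim., 19 (2009), pp. 1648–1673.
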